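# An Elementary Convergence Proof for Rational Optimization by Perturbed Sums of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the sum-of-squares (SOS) method of Lavaei, Sojoudi and Aghdam for minimizing a rational function with a nonnegative denominator. Their main theorem states that the optimal values of a family of perturbed SOS problems converge to the infimum, whether or not it is finite or attained. A short, self-contained proof is given here. The required certificate is written down in one identity, and no Positivstellensatz or duality theorem is used. The accompanying penalty method for rational constraints is then proved without derivatives. Its local form needs the lower bound on the objective to be strict. Its global form needs the strictly feasible points to give the same infimum as the feasible set. Two examples show that these conditions, which the original statements omit, cannot be dropped.

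## I. INTRODUCTION

Global minimization of a rational function is a recurring task in systems and control. The applications collected in [1] include:

- decentralized and predictive controller design;
- identification and model reduction;
- computation of robust stability margins.

The infimum in such problems need not be attained, and a ball containing a minimizer is often unavailable. The work [1] addresses both difficulties by homogenizing the numerator and the denominator, adding $\varepsilon$ to the first and $\varepsilon^2$ to the second, and solving an SOS problem on the unit ball. Its main theorem (Theorem 5 there, with Theorem 3 as the polynomial case) asserts that the resulting values tend to the infimum as $\varepsilon\to0$, provided that the denominator is nonnegative. Constrained problems are reduced to this setting by a rational penalty.

The present paper proves that theorem, with no added hypothesis, from first principles. The proof rests on two observations. First, the only certificate needed is the one at the infimum itself, and the form to be certified there is nonnegative everywhere, in particular on the cube $[-1,1]^m$. Second, a polynomial which is nonnegative on the cube is, after adding any positive constant, the expected value of a nonnegative function of finitely many coin tosses. Every such expected value is already an SOS certificate on the ball.

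Earlier proofs are reviewed in Section II. Section III contains the entire proof of the main theorem. The constrained results are treated in Section IV, examples follow in Section V, and Section VI concludes.

## II. PRELIMINARIES

For $z=(z_1,\dots,z_m)$, let $|z|$ be the Euclidean norm and $\mathcal B$ the closed unit ball. Define

$$
\mathcal Q=\{(1-|z|^2)\phi_1+\phi_2:\ \phi_1,\phi_2\text{ are SOS polynomials}\}. \tag{1}
$$

Every member of $\mathcal Q$ is nonnegative on $\mathcal B$. The proof in [1] obtains a converse from Putinar's theorem [2], by which every polynomial strictly positive on $\mathcal B$ belongs to $\mathcal Q$. It combines this with a lemma of [3] and an analysis of the minimizers of the perturbed quotient. Most of the difficulty therefore lies in the cited theorem.

The shortest elementary proof of Putinar's theorem known to the present writer is that of Averkov [4], which builds on [5], [6]. For the ball it proceeds in three stages. A bounding lemma places the defining inequalities of a polytope in $\mathcal Q$. The given polynomial is then modified so as to be positive on that polytope. Finally Handelman's theorem is applied, having been derived from Pólya's theorem and Farkas' lemma. In Section III the first stage is one line, the second is unnecessary, and the third is replaced by the identity (5).

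The certificate could also be deduced from Reznick's theorem on positive definite forms [7], or from the SOS approximation theorem of Lasserre and Netzer [8]. The kernel method of [9] and the results announced in [10] give it with better degree bounds than those found below. Each of these routes relies on a substantial theorem of its own.

The closest argument to the present one is that of de Klerk and Laurent [11], who obtain certificates on the cube from Bernstein approximation and an estimate of its error. Here no approximation error has to be certified separately, because the error terms enter the same expectation with nonnegative sign.

Lemma 1 below is a known statement, being a special case of [2], and the devices in its proof are classical. Coin tossing goes back to Bernstein [12]. Separating index tuples with and without repetitions is the comparison of sampling with and without replacement [13], [14], which is applied to polynomial optimization in [15]. The passage from the cube to the ball through identities such as (2) appears in [4], [16]. The contribution claimed here is the short proof that these devices yield for the theorem of [1].

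## III. THE UNCONSTRAINED PROBLEM

### A. An explicit certificate

The set $\mathcal Q$ contains the nonnegative constants and is closed under addition. It is closed under multiplication as well, because $(1-|z|^2)^2$ is a square. Moreover, it contains each $1\pm z_j$, since

$$
2(1\pm z_j)=(1\pm z_j)^2+\sum_{i\ne j}z_i^2+(1-|z|^2). \tag{2}
$$

**Lemma 1:** If a polynomial $P$ is nonnegative on $[-1,1]^m$, then $P+\delta\in\mathcal Q$ for every $\delta>0$.

*Proof:* Fix positive integers $N\ge d\ge\deg P$, and let $M$ be the sum of the absolute values of the coefficients of $P$. For $z\in[-1,1]^m$, let $S$ be a random $m\times N$ matrix with independent entries $S_{jt}=\pm1$ of mean $z_j$. For any function $G\ge0$ on sign matrices, (2) shows that, as a polynomial in $z$,

$$
\mathbb E\,G(S)=\sum_{s\in\{\pm1\}^{m\times N}}G(s)\prod_{j,t}\frac{1+s_{jt}z_j}{2}\ \in\ \mathcal Q. \tag{3}
$$

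Write each monomial of $P$ as a product $z_{j_1}\cdots z_{j_e}$ in a fixed order. For $\tau\in\{1,\dots,N\}^d$, obtain $P_\tau(S)$ from $P$ by replacing each such product with $S_{j_1\tau_1}\cdots S_{j_e\tau_e}$. Then $|P_\tau(S)|\le M$. If $\bar S\in[-1,1]^m$ is the average of the columns of $S$, expanding the products gives

$$
P(\bar S)=N^{-d}\sum_\tau P_\tau(S). \tag{4}
$$

Let $T$ be the set of tuples $\tau$ with a repeated entry, and put $\theta=|T|/N^d$. Then $\theta<1$ and $\theta\le\binom d2/N$. For $\tau\notin T$, independence gives $\mathbb E\,P_\tau(S)=P(z)$. Taking expectations in (4) therefore yields

$$
(1-\theta)P(z)+\theta M=\mathbb E\Big[P(\bar S)+N^{-d}\sum_{\tau\in T}\big(M-P_\tau(S)\big)\Big]. \tag{5}
$$

Both sides are polynomials which agree on the cube, so they are identical. The bracket is nonnegative, and hence $P+\theta M/(1-\theta)\in\mathcal Q$ by (3). The added constant is at most $\delta$ once $N\ge\binom d2(1+M/\delta)$. ∎

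### B. The infimum of a polynomial or a rational function

Let $f$ and $h$ be polynomials on $\mathbb R^n$, where $h$ is nonnegative and not identically zero. They need not be coprime. Put

$$
\alpha_*=\inf\{f(x)/h(x):h(x)>0\}\in[-\infty,\infty).
$$

With $d=\max\{\deg f,\deg h\}$ and $z=(x,\mu)$, define the forms $F(z)=\mu^df(x/\mu)$ and $H(z)=\mu^dh(x/\mu)$. For $\varepsilon>0$, the SOS problem of [1] has the value

$$
\alpha^\varepsilon=\sup\{\alpha\in\mathbb R:\ F+\varepsilon-\alpha(H+\varepsilon^2)\in\mathcal Q\}. \tag{6}
$$

The "maximum" in [1] is understood as a supremum, and $\sup\emptyset=-\infty$.

**Theorem 1:** The value $\alpha^\varepsilon$ converges to $\alpha_*$ as $\varepsilon\downarrow0$. If $\alpha_*$ is finite and $\varepsilon\alpha_*<1$, then $\alpha_*$ itself is feasible in (6).

*Proof:* Take any $x$ with $h(x)>0$, and let $t=(1+|x|^2)^{-1/2}$. Members of $\mathcal Q$ are nonnegative at the point $(tx,t)\in\mathcal B$, so

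$$
\alpha^\varepsilon\le\frac{t^df(x)+\varepsilon}{t^dh(x)+\varepsilon^2}\ \longrightarrow\ \frac{f(x)}{h(x)}\qquad(\varepsilon\downarrow0). \tag{7}
$$

Thus $\limsup\alpha^\varepsilon\le\alpha_*$, which settles the case $\alpha_*=-\infty$.

Suppose that $\alpha_*$ is finite. The polynomial $f-\alpha_*h$ is nonnegative on the dense set $\{h>0\}$, and hence everywhere. Also $d$ is even, since otherwise one of the nonnegative polynomials $h$ and $f-\alpha_*h$ would have odd degree $d$. It follows that $P=F-\alpha_*H$ is nonnegative for $\mu\ne0$, and by continuity everywhere. For $\varepsilon\alpha_*<1$, Lemma 1 gives

$$
F+\varepsilon-\alpha_*(H+\varepsilon^2)=P+\varepsilon(1-\varepsilon\alpha_*)\in\mathcal Q .
$$

Hence $\alpha^\varepsilon\ge\alpha_*$ for all small $\varepsilon$. ∎

**Remark 1:** Theorem 1 is Theorem 5 of [1], and the choice $h=1$ gives Theorem 3 of [1]. The proof is unchanged if $d$ is replaced by a larger even integer. If $f$ and $h$ are forms of the same degree, one may omit $\mu$ and evaluate at $tx$, which gives the variant in Remark 2 of [1].

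**Remark 2:** Let $\alpha_*$ be finite and $\varepsilon\alpha_*<1$. By (2) and (3), both terms of the certificate for $\alpha_*$ have degree at most $2(n+1)N$, where $N=O(1/\varepsilon)$ for fixed $f$ and $h$. Convergence therefore persists when (6) is truncated at that degree. If the infimum is attained, then (7) at a minimizer gives $0\le\alpha^\varepsilon-\alpha_*=O(\varepsilon)$.

## IV. THE CONSTRAINED PROBLEM

Let $w=f/h$ and $q_i=g_i/u_i$ for $i=1,\dots,k$, where $h,g_i,u_i$ are nonzero polynomials of arbitrary sign. Let $\mathcal D$ be the set of points at which these functions are defined and all $q_i\ge0$. Let $\mathcal D_+$ be its open subset on which all $q_i>0$. Put

$$
\beta=\inf_{\mathcal D}w,\qquad \beta_+=\inf_{\mathcal D_+}w,
$$

with $\inf\emptyset=+\infty$. Fix a point $x_0\in\mathcal D$, and set $L_2=w(x_0)$.

### A. An objective with a global lower bound

Assume that $w\ge L_1$ wherever $w$ is defined. With slack variables $y\in\mathbb R^k$, the penalty function of [1] is

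$$
\Phi(x,y)=w(x)+\frac{L_2-L_1}{4}\sum_{i=1}^k\big(y_i^2-\sigma_i(x)\big)^2,\qquad \sigma_i=q_i+\frac1{q_i}. \tag{8}
$$

It is defined where $h\prod_ig_iu_i\ne0$. For such $x$ there are two possibilities:

- **(a)** If $x\in\mathcal D_+$, then every $\sigma_i(x)\ge2$, and so $\min_y\Phi(x,y)=w(x)$.
- **(b)** Otherwise some $\sigma_i(x)\le-2$, and so $\Phi(x,y)\ge w(x)+L_2-L_1\ge L_2$ for every $y$.

**Theorem 2:** Assume that $w>L_1$ wherever $w$ is defined. If $(x^o,y^o)$ is a local minimizer of $\Phi$ with $\Phi(x^o,y^o)\le L_2$, then $x^o$ is a local minimizer of $w$ over $\mathcal D$, and $\Phi(x^o,y^o)=w(x^o)$.

*Proof:* The last inequality in (b) is now strict, so $x^o\in\mathcal D_+$. For $\sigma>0$, the only local minimizers of $t\mapsto(t^2-\sigma)^2$ are $\pm\sqrt\sigma$. Since $L_2>L_1$, it follows that $y_i^o=\pm\sqrt{\sigma_i(x^o)}$. Define $y_i(x)=\pm\sqrt{\sigma_i(x)}$ with the same signs. The map $y(x)$ is continuous on the open set $\mathcal D_+$, and satisfies $y(x^o)=y^o$ and $\Phi(x,y(x))=w(x)$. Both assertions follow. ∎

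**Theorem 3:** If $\beta_+=\beta$, then $\inf\Phi=\beta$. This applies in particular when $\mathcal D_+$ is dense in $\mathcal D$. Conversely, if $\inf\Phi=\beta$ and $x_0$ is not already optimal, then $\beta_+=\beta$.

*Proof:* Statements (a) and (b) give

$$
\beta\le\min\{L_2,\beta_+\}\le\inf\Phi\le\beta_+. \tag{9}
$$

This proves both implications. Density gives $\beta_+=\beta$ because $w$ is continuous on $\mathcal D$. ∎

**Remark 3:** Theorems 2 and 3 correspond to Theorem 6 and Corollary 1 of [1]. The conditions $w>L_1$ and $\beta_+=\beta$ are not imposed there, although the first is used in the proof. Without them those two statements are false, as Section V shows.

**Remark 4:** Take $p_2=(h\prod_ig_iu_i)^2$. Then $p_1=p_2\Phi$ is a polynomial, and Theorem 1 applies to $p_1/p_2$ without any sign test or cancellation of common factors. The resulting SOS values converge to $\beta$ whenever $\beta_+=\beta$.

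### B. A bounded region

For a bounded region, [1] uses a version of (6) without homogenization. Only this version requires the step that was avoided in Section III. The perturbation in the next proof is of the kind used in [6] and [4, Lemma 7].

**Lemma 2:** If a polynomial $P$ is nonnegative on $\mathcal B$, then $P+\delta\in\mathcal Q$ for every $\delta>0$.

*Proof:* Choose $b>1$ such that $P\ge-\delta/2$ for $|z|^2\le b$, and let $M$ bound $|P|$ on the cube. Choose an integer $\ell\ge1$ with $1/(\ell+1)\le\delta/2$ and $(b-1)b^\ell\ge M$. Put

$$
R=P+\delta/2+(|z|^2-1)|z|^{2\ell}.
$$

For $|z|\le1$ one has $R\ge0$, because $(1-t)t^\ell\le1/(\ell+1)$ on $[0,1]$. For $1\le|z|^2\le b$ the same holds by the choice of $b$, and on the rest of the cube by the choice of $\ell$. Lemma 1 now gives $P+\delta=(R+\delta/2)+(1-|z|^2)|z|^{2\ell}\in\mathcal Q$. ∎

**Theorem 4:** Let $p_1,p_2$ be polynomials, with $p_2$ nonzero and nonnegative on $\mathcal B$. As $\varepsilon\downarrow0$, the value (6), with $p_1,p_2$ in place of $F,H$, converges to $\gamma=\inf\{p_1(z)/p_2(z):z\in\mathcal B,\ p_2(z)>0\}$.

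*Proof:* Evaluation at points of $\mathcal B$, as in (7), bounds the upper limit by $\gamma$. If $\gamma$ is finite, then $p_1-\gamma p_2\ge0$ on $\mathcal B$ by density. Lemma 2 then makes $\gamma$ feasible whenever $\varepsilon\gamma<1$. ∎

**Remark 5:** Suppose that $\beta_+=\beta$, that $|x|\le r_2$ on $\mathcal D$, and that $w\ge L_1$ wherever it is defined in a larger ball $|x|\le r_1$. Choose $c>0$ with $kc^2\le r_1^2-r_2^2$. Following [1], replace $y_i^2$ in (8) by $((c^2-y_i^2)/y_i)^2$. This expression is nonnegative and takes every positive value for $0<y_i<c$. Hence (a), (b) and (9) hold on the ball $|x|^2+|y|^2\le r_1^2$, and the infimum there is $\beta$. After rescaling that ball, Theorem 4 applies with $p_2=(h\prod_ig_iu_iy_i^2)^2$. Under the conditions just stated, this gives the conclusions of Theorems 7 and 9 of [1].

### C. A known lower bound on the region

Suppose that $\beta_+=\beta$ and that a number $L\le\beta$ is known. As in [1], replace the objective by $(w-L)^2$, which is bounded below by $L_1=-1$. Its infimum over both $\mathcal D$ and $\mathcal D_+$ is $(\beta-L)^2$. Theorem 3, applied to the corresponding penalty function $\Phi$, gives $\beta=L+\sqrt{\inf\Phi}$.

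## V. EXAMPLES

**Example 1:** For $m=1$, $d=2$ and $P=z^2$, one has $M=1$ and $\theta=1/N$, and the sum over $T$ in (5) vanishes. The certificate becomes

$$
\Big(1-\frac1N\Big)z^2+\frac1N=\mathbb E\,\bar S^{\,2},
$$

which is the usual formula for the second moment of a sample mean.

**Example 2:** Let $w=x^2$, $q_1=x-1$, $L_1=0$ and $x_0=2$, so that $L_2=4$. By (b), $\Phi(x,y)\ge4$ for $x<1$, and $\Phi(0,0)=4$. Thus $(0,0)$ is a local minimizer with value $L_2$, although $0\notin\mathcal D$. The strictness of the lower bound cannot be omitted from Theorem 2.

**Example 3:** Let $w=x^2$, $q_1=x^2(x-1)$, $L_1=-1$ and $x_0=2$. Then $\mathcal D=\{0\}\cup[1,\infty)$ and $\mathcal D_+=(1,\infty)$, so $\beta=0$ and $\beta_+=1$. By (9), $\inf\Phi=1\ne\beta$. The condition $\beta_+=\beta$ cannot be omitted from Theorem 3.

## VI. CONCLUSIONS

The convergence theorem of [1] for rational functions with nonnegative denominator has been proved in full from the identities (2) and (5) and an evaluation at a point. The argument covers unattained and infinite infima, and it supplies an explicit certificate whenever the infimum is finite and $\varepsilon$ is small. The penalty reduction follows from two elementary inequalities, subject to a strict lower bound in its local form and to the condition $\beta_+=\beta$ in its global form.
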